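# On Weak Stationarity for Multiobjective Problems with Cardinality Constraints: A Short Proof in the Linear Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the continuous relaxation of a Multiobjective Program with Cardinality Constraints (MOPCaC) whose remaining constraints are affine. Garmanjani, Krulikovski and Ramos stated that a certain cone inclusion then holds at every feasible point, and that every local weak Pareto optimal solution is weak CaC-S-stationary. We prove the stationarity assertion, for any number of differentiable objectives, by fixing the auxiliary variable and taking the shortest vector of one convex set. The cone inclusion, as printed in their July 2022 preprint, can fail for two or more objectives. For affine constraints, we determine exactly where it holds and prove an amended inclusion at every feasible point. The amended inclusion is the weakest constraint qualification (CQ) that the printed one was meant to express.

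**Keywords:** Multiobjective optimization, Cardinality constraints, Affine constraints, Stationarity, Constraint qualifications.

**AMS Subject Classification:** 90C29, 90C30, 90C33, 90C46

## 1 Introduction

This note concerns multiobjective problems in which at most a prescribed number of variables may be nonzero. Burdakov, Kanzow and Schwartz [2] replaced such a bound on $x$ by smooth constraints involving an auxiliary variable $y$. When the other constraints are affine, as in portfolio selection, the relaxed problem satisfies Guignard's CQ [2, 4, 10]. This yields multipliers for one objective, but Guignard's CQ is not sufficient for several [1, 3]. The CQ needed in that case was identified by Haeser and Ramos [8]; see also [14]. For multiobjective optimality conditions that treat the sparsity constraint directly, see [9, 11].

Garmanjani, Krulikovski and Ramos studied the multiobjective relaxed problem in [7]. Their theorem on the linear case [7, Theorem 4.2] asserts a cone inclusion and the weak CaC-S-stationarity of local weak Pareto optimal solutions. Their argument is the only one we know for several objectives. It smooths the maximum of the objectives, solves a sequence of regularized problems and applies the scalar theorem at each solution. It then passes to the limit using an outer semicontinuity lemma for polar cones.

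Our proof of stationarity needs none of these steps. The objectives do not depend on $y$, so $y$ can be held fixed, and the constraints on $x$ are then affine. A single projection produces either the multipliers or a feasible direction along which all objectives decrease.

Both ingredients have precedents. The closest work is that of Krulikovski, Ribeiro and Sachine [10, Theorem 3.3], who prove Guignard's CQ by moving $x$ and $y$ separately. The shortest-vector argument is a classical proof of theorems of the alternative such as Motzkin's (see [12] for that theorem), and it underlies multiobjective descent methods [5, 6]. Our observation is that the move in $x$ alone proves the multiobjective result, without passing through any CQ for the relaxed problem.

One part of [7, Theorem 4.2] cannot be proved as printed: the cone inclusion is false in general for two or more objectives. The same counterexample refutes the semicontinuity lemma, so our proof also closes a gap. All statements about [7] refer to the July 2022 preprint. We have not examined any later version.

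Section 2 gives the definitions and the statement from [7]. Section 3 contains the complete proof of stationarity. Section 4 settles the cone inclusion, and Section 5 concludes.

**Notation.** We write $\|x\|_0$ for the number of nonzero entries of $x$, $\|x\|$ for the Euclidean norm and $x*y$ for the componentwise product. The vector of ones is $e$, the canonical vectors are $e_i$, and $K^\circ$ is the polar of a cone $K$. The Jacobian of $g$ is $\nabla g$, and $I_g(x)=\{j\mid g_j(x)=0\}$.

## 2 Problem statement

Let $0<\alpha<n$ be an integer. Let $F=(f_1,\dots,f_r)^T:\mathbb R^n\to\mathbb R^r$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ be continuously differentiable, unless stated otherwise. The MOPCaC is

$$
\underset{x}{\text{minimize}}\ \ F(x)\qquad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad \|x\|_0\le\alpha, \tag{1}
$$

and its relaxed problem is

$$
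\begin{array}{ll}
\underset{x,y}{\text{minimize}} & F(x)\\
\text{subject to} & g(x)\le0,\quad h(x)=0,\\
& e^Ty\ge n-\alpha,\quad 0\le y\le e,\\
& x*y=0.
\end{array} \tag{2}
$$

Throughout, $\Omega$ is the feasible set of (2) and $\bar z=(\bar x,\bar y)\in\Omega$.

**Definition 2.1** *The point $\bar z$ is a* local weak Pareto optimal solution *of (2) if it has a neighborhood containing no $(x,y)\in\Omega$ with $f_\ell(x)<f_\ell(\bar x)$ for all $\ell=1,\dots,r$.*

**Definition 2.2** [7, Definition 3.1] *The point $\bar z$ is* weak CaC-S-stationary *if there are $\lambda^f\in\mathbb R^r_+\setminus\{0\}$, $\lambda^g\in\mathbb R^m_+$, $\lambda^h\in\mathbb R^p$ and $\gamma\in\mathbb R^n$ such that*

$$
\nabla F(\bar x)^T\lambda^f+\nabla g(\bar x)^T\lambda^g+\nabla h(\bar x)^T\lambda^h+\gamma=0, \tag{3}
$$

*with $\lambda_j^g=0$ for $j\notin I_g(\bar x)$ and $\gamma_i=0$ whenever $\bar y_i=0$.*

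The following cones are not needed in Section 3. The *linearized cone* is the product $D_\Omega(\bar z)=U(\bar z)\times V(\bar z)$, where

$$
U(\bar z)=\left\{u\ \middle|\ \begin{array}{ll}\nabla g_j(\bar x)^Tu\le0 & \text{if } j\in I_g(\bar x),\\ \nabla h(\bar x)u=0,\\ u_i=0 & \text{if }\bar y_i\ne0\end{array}\right\},\qquad
V(\bar z)=\left\{v\ \middle|\ \begin{array}{ll} e^Tv\ge0&\text{if } e^T\bar y=n-\alpha,\\ v_i\ge0&\text{if }\bar y_i=0,\\ v_i\le0&\text{if }\bar y_i=1,\\ v_i=0&\text{if }\bar x_i\ne0\end{array}\right\}.
$$

The *regular $r$-multiobjective normal cone* $\widehat N_\Omega(\bar z;r)$ of [8] consists of the families $(\xi_\ell)_{\ell=1}^r$ in $\mathbb R^{2n}$ such that

$$
\limsup_{z\to\bar z,\ z\in\Omega\setminus\{\bar z\}}\ \min_{\ell}\frac{\xi_\ell^T(z-\bar z)}{\|z-\bar z\|}\le0. \tag{4}
$$

Finally, put

$$
\mathfrak L_\Omega(\bar z;r)=\Big\{d\in\mathbb R^{2n}\ \Big|\ \min_\ell\xi_\ell^Td\le0\ \text{ for all }(\xi_\ell)_{\ell=1}^r\in\widehat N_\Omega(\bar z;r)\Big\}.
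$$

For affine $g$ and $h$, [7, Theorem 4.2] makes two assertions. The first is that every $\bar z\in\Omega$ satisfies

$$
D_\Omega(\bar z)\subset\mathfrak L_\Omega(\bar z;r). \tag{5}
$$

The second is that every local weak Pareto optimal solution of (2) is weak CaC-S-stationary. The proof in [7] argues for the second assertion and treats the first as equivalent to it. We also begin with the second.

## 3 Weak CaC-S-stationary points: Linear case

**Theorem 3.1** *Let $g$ and $h$ be affine, let $r\ge1$, and let $F$ be differentiable at $\bar x$. If $(\bar x,\bar y)$ is a local weak Pareto optimal solution of (2), then it is weak CaC-S-stationary.*

*Proof.* Let $Q$ be the finite set formed by the vectors $\nabla g_j(\bar x)$ for $j\in I_g(\bar x)$, $\pm\nabla h_j(\bar x)$ for all $j$, and $\pm e_i$ for $\bar y_i\ne0$. Set

$$
C=\operatorname{conv}\{\nabla f_1(\bar x),\dots,\nabla f_r(\bar x)\}+\operatorname{cone}Q .
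$$

After scaling (3) so that $\sum_\ell\lambda^f_\ell=1$, Definition 2.2 says exactly that $0\in C$.

The set $C$ is convex and closed, being the sum of a polytope and a finitely generated cone. Let $w$ be its element of least norm, so that $c^Tw\ge\|w\|^2$ for all $c\in C$. Taking $c=\nabla f_\ell(\bar x)$ and $c=w+q$ gives

$$
\nabla f_\ell(\bar x)^Tw\ge\|w\|^2\quad(\ell=1,\dots,r),\qquad\qquad q^Tw\ge0\quad(q\in Q). \tag{6}
$$

Put $x^t=\bar x-tw$ for $t>0$. Since $g$ and $h$ are affine, the second part of (6) gives $g_j(x^t)\le0$ for $j\in I_g(\bar x)$, $h(x^t)=0$ and $x^t*\bar y=0$. The other components of $g$ stay negative for small $t$, and the remaining constraints involve only $\bar y$. Thus $(x^t,\bar y)\in\Omega$ for all small $t>0$. By the first part of (6),

$$
f_\ell(x^t)\le f_\ell(\bar x)-t\|w\|^2+o(t),\qquad \ell=1,\dots,r.
$$

Local weak Pareto optimality therefore forces $w=0$, so $0\in C$. ■

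**Remark 3.1** *The proof uses two elementary facts of convexity, which we verify for completeness.*

1. *A finitely generated cone is closed. Write one of its points as a nonnegative combination of as few generators as possible. These generators are linearly independent, since otherwise subtracting a suitable multiple of a dependence relation would remove one. The cone is thus a finite union of images of orthants under injective linear maps.*
2. *The inequality $c^Tw\ge\|w\|^2$ holds because $s\mapsto\|w+s(c-w)\|^2$ attains its minimum over $[0,1]$ at $0$, and so has nonnegative derivative there.*

## 4 Constraint qualifications for weak CaC-S-stationary points

### 4.1 The cone inclusion in the linear case

The vectors $\xi_\ell$ in (4) play the role of negative gradients of the objectives. In (2) these gradients all have the same $y$-component, namely zero, whereas (5) also tests families whose $y$-components differ. We therefore keep only the families with a common $y$-component and define

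$$
\mathfrak L^c_\Omega(\bar z;r)=\Big\{(u,v)\ \Big|\ \min_\ell\,(a_\ell^Tu+b^Tv)\le0\ \text{ for all }\big((a_\ell,b)\big)_{\ell=1}^r\in\widehat N_\Omega(\bar z;r)\Big\}.
$$

The amended inclusion is

$$
D_\Omega(\bar z)\subset\mathfrak L^c_\Omega(\bar z;r). \tag{7}
$$

For $r=1$ it is identical to (5). The next lemma is the elementary fact behind the tailored Abadie CQ for affine constraints [4].

**Lemma 4.1** *Let $g$ and $h$ be affine, and let $d=(u,v)\in D_\Omega(\bar z)$ satisfy $u*v=0$. Then $\bar z+td\in\Omega$ for all small $t>0$, and $d\in\mathfrak L_\Omega(\bar z;r)$ for every $r\ge1$.*

*Proof.* For small $t>0$, the active affine constraints of (2) hold at $\bar z+td$ by the definition of $D_\Omega(\bar z)$, and the inactive ones hold by continuity. Moreover, $(\bar x+tu)*(\bar y+tv)=0$, because $\bar x*\bar y$, $u*\bar y$, $\bar x*v$ and $u*v$ all vanish. If $d\ne0$, taking $z=\bar z+td$ in (4) gives $\min_\ell\xi_\ell^Td\le0$. The case $d=0$ is trivial. ■

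Item 1 below uses the splitting from [10, Theorem 3.3]. Item 2 adapts the direction used in [10, Proposition 3.8] to violate Abadie's CQ.

**Theorem 4.1** *Let $g$ and $h$ be affine, and let $\bar z\in\Omega$.*

1. *Inclusion (7) holds for every $r\ge1$. In particular, (5) holds for $r=1$.*
2. *For $r\ge2$, inclusion (5) holds if and only if*

$$
u_i=0\quad\text{for all } u\in U(\bar z)\text{ and all } i\text{ with }\bar x_i=\bar y_i=0. \tag{8}
$$

*Proof.* 1. Let $(u,v)\in D_\Omega(\bar z)$ and $((a_\ell,b))_{\ell=1}^r\in\widehat N_\Omega(\bar z;r)$. Lemma 4.1, applied to $(u,0)$ and to $(0,v)$, gives $\min_\ell a_\ell^Tu\le0$ and $b^Tv\le0$. Adding these inequalities proves (7).

2. Suppose that (8) holds, and let $(u,v)\in D_\Omega(\bar z)$. Then $u_i=0$ whenever $\bar x_i=0$, and $v_i=0$ whenever $\bar x_i\ne0$. Hence $u*v=0$, and Lemma 4.1 gives (5).

Conversely, suppose that $u\in U(\bar z)$ has $u_i\ne0$ for some $i$ with $\bar x_i=\bar y_i=0$. Then $d=(u,e_i)\in D_\Omega(\bar z)$. Put $\xi_1=(u_ie_i,0)$ and $\xi_2=\dots=\xi_r=(0,e_i)$. Every $z=(x,y)\in\Omega$ has $x_iy_i=0$, so

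$$
\min_\ell\xi_\ell^T(z-\bar z)=\min\{u_ix_i,\ y_i\}\le0 .
$$

Thus $(\xi_\ell)_{\ell=1}^r\in\widehat N_\Omega(\bar z;r)$. But $\min_\ell\xi_\ell^Td=\min\{u_i^2,1\}>0$, so (5) fails. ■

**Example 4.1** *(Inclusion (5) and [7, Lemma 4.1] can fail for affine constraints.)*

Take the feasible set of [7, Example 4.2], where $n=2$, $\alpha=1$ and $g(x)=x_1+x_2$:

$$
\Omega=\{(x,y)\in\mathbb R^2\times\mathbb R^2\mid x_1+x_2\le0,\ \ y_1+y_2\ge1,\ \ 0\le y\le e,\ \ x*y=0\}.
$$

At $\bar x=(0,0)$ and $\bar y=(1,0)$ we have $-e_2\in U(\bar z)$. Hence (8) fails, and so does (5) for every $r\ge2$.

Next, [7, Lemma 4.1] asserts that if $z^k\to\bar z$ in $\Omega$, then limits of vectors in $D_\Omega(z^k)^\circ$ lie in $D_\Omega(\bar z)^\circ$. Take $z^k=((0,0),(1,1/k))$ and $\xi=(-e_2,0)$. Since $U(z^k)=\{0\}$, we have $\xi\in D_\Omega(z^k)^\circ$ for all $k$. However, $\xi$ is a nonzero element of $D_\Omega(\bar z)$, so $\xi\notin D_\Omega(\bar z)^\circ$.

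### 4.2 The weakest constraint qualification

In [7, Theorem 4.1], inclusion (5) is presented as the weakest CQ for weak CaC-S-stationarity. It is obtained by applying the characterization of [8] to $\Omega$. That characterization, however, ranges over objectives depending on both $x$ and $y$. We now check that (7) is the correct condition for objectives depending on $x$ only, so that the amendment loses none of the intended content. This is an adaptation of the result of [8], and it is not used in the proofs above.

We need the following fact [13, Theorem 6.11]. If $\bar x\in S\subset\mathbb R^n$ and $a^T(x-\bar x)\le o(\|x-\bar x\|)$ for $x\in S$, then some continuously differentiable $f:\mathbb R^n\to\mathbb R$ with $\nabla f(\bar x)=-a$ attains its minimum over $S$ at $\bar x$.

**Proposition 4.1** *Let $g$ and $h$ be continuously differentiable, $\bar z\in\Omega$ and $r\ge1$. Then (7) holds if and only if $\bar z$ is weak CaC-S-stationary for every continuously differentiable $F:\mathbb R^n\to\mathbb R^r$ for which it is a local weak Pareto optimal solution of (2).*

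*Proof.* Assume (7), and let $\bar z$ be a local weak Pareto optimal solution for $F$. Every $(x,y)\in\Omega$ near $\bar z$ has $f_\ell(x)\ge f_\ell(\bar x)$ for some $\ell$. A first-order expansion then shows that $((-\nabla f_\ell(\bar x),0))_{\ell=1}^r$ satisfies (4). Define $C$ and $w$ as in the proof of Theorem 3.1. The derivation of (6) did not use that $g$ and $h$ are affine, and its second part gives $(-w,0)\in D_\Omega(\bar z)$. By (6) and (7),

$$
\|w\|^2\le\min_\ell\nabla f_\ell(\bar x)^Tw\le0 .
$$

Hence $0\in C$, and $\bar z$ is weak CaC-S-stationary.

For the converse, take $((a_\ell,b))_{\ell=1}^r\in\widehat N_\Omega(\bar z;r)$ and $(u,v)\in D_\Omega(\bar z)$. The set $P=\{x\mid(x,\bar y)\in\Omega\}$ is the union of the sets

$$
P_\ell=\Big\{x\in P\ \Big|\ a_\ell^T(x-\bar x)=\min_k a_k^T(x-\bar x)\Big\},\qquad \ell=1,\dots,r,
$$

each of which contains $\bar x$. By (4), $a_\ell^T(x-\bar x)\le o(\|x-\bar x\|)$ on $P_\ell$. Choose a continuously differentiable $f_\ell$ with $\nabla f_\ell(\bar x)=-a_\ell$ that attains its minimum over $P_\ell$ at $\bar x$.

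If $(x,y)\in\Omega$ is near $\bar z$, then $y_i\ne0$ whenever $\bar y_i\ne0$. Thus $x*\bar y=0$, so $x$ lies in some $P_\ell$ and $f_\ell(x)\ge f_\ell(\bar x)$. Therefore $\bar z$ is a local weak Pareto optimal solution, and (3) holds by assumption. The inner product of (3) with $u$ gives $\sum_\ell\lambda_\ell^fa_\ell^Tu\le0$, whence $\min_\ell a_\ell^Tu\le0$. Finally, $(\bar x,\bar y+tv)\in\Omega$ for small $t>0$, so (4) gives $b^Tv\le0$. Adding the last two inequalities proves (7). ■

## 5 Conclusions and Final Remarks

For affine $g$ and $h$, the weak CaC-S-stationarity of local weak Pareto optimal solutions follows from one projection and one first-order expansion with $y$ held fixed. The argument is the same for every number of objectives and needs differentiability only at the solution.

In the same setting, the printed inclusion (5) always holds for $r=1$, and for $r\ge2$ it holds exactly under (8). Its failure comes from normal families that no objective of (2) can produce. The amended inclusion (7) holds at every feasible point and is the weakest CQ for weak CaC-S-stationarity.

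## References

[1] B Aghezzaf and M Hachimi. On a gap between multiobjective optimization and scalar optimization. *J. Optim. Theory Appl.*, 109(2), 2001.

[2] O Burdakov, C Kanzow, and A Schwartz. Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. *SIAM J. Optim.*, 26(1):397–425, 2016.

[3] M Castellani and M Pappalardo. About a gap between multiobjective optimization and scalar optimization. *J. Optim. Theory Appl.*, 109(2):437–439, 2001.

[4] M Červinka, C Kanzow, and A Schwartz. Constraint qualifications and optimality conditions for optimization problems with cardinality constraints. *Math. Program.*, 160:353–377, 2016.

[5] J-A Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math. Acad. Sci. Paris*, 350:313–318, 2012.

[6] J Fliege and B F Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 51:479–494, 2000.

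[7] R Garmanjani, E H M Krulikovski, and A Ramos. On stationarity conditions and constraint qualifications for multiobjective optimization problems with cardinality constraints. Preprint, July 2022. https://docentes.fct.unl.pt/algb/files/gkr_mopcac.pdf

[8] G Haeser and A Ramos. Constraint qualifications for Karush–Kuhn–Tucker conditions in multiobjective optimization. *J. Optim. Theory Appl.*, 187(2):469–487, 2020.

[9] L T T Huyen, L Jiao, and N V Tuyen. Second-order optimality conditions for $C^{1,1}$ sparsity constrained optimization problems via disjunctive programming. arXiv:2611.09146, 2026.

[10] E H M Krulikovski, A A Ribeiro, and M Sachine. On the weak stationarity conditions for mathematical programs with cardinality constraints: a unified approach. *Appl. Math. Optim.*, 84:3451–3473, 2021. Results are numbered here as in arXiv:2008.00019.

[11] M Lapucci and P Mansueto. Cardinality-constrained multi-objective optimization: novel optimality conditions and algorithms. *J. Optim. Theory Appl.*, 2024. doi:10.1007/s10957-024-02397-3.

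[12] O L Mangasarian. *Nonlinear Programming.* McGraw-Hill, New York, 1969.

[13] R T Rockafellar and R J-B Wets. *Variational Analysis.* Springer, Berlin, 1998.

[14] O Stein and M Volk. Generalized polarity and weakest constraint qualifications in multiobjective optimization. *J. Optim. Theory Appl.*, 2023. doi:10.1007/s10957-023-02256-7.
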